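# When Should You Sell Out: Nearly Tight Regret Bounds for Online Upgrading with Mandatory Offers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the upgrade-for-a-fee model of Jaillet, Podimata, Vakhutinsky and Zhou (2024), with $n$ ordered resource types and $T$ periods. An accepted request must be offered the next resource whenever both are in stock, for a fee of at most the price difference. We show that if some requesters accept even this maximal fee, the timing of stock-outs limits every mechanism.

With known demand, logarithmic regret against hindsight is impossible. On an open set of three-type instances, every mechanism loses $\Omega(\sqrt T)$ to a supplier who knows the arrivals in advance. Regret $O(\sqrt{T\log T})$ is achievable when inventories are proportional to $T$.

We then address the authors' open question on upgrading without knowing the acceptance functions. Let $B$ be the smallest inventory. For fixed $n\ge4$, bounded prices, arrival rates bounded away from zero, and $B$ between a constant and $T/(20n)$, the minimax regret is $TB^{-1/4}$ up to a factor $(\log B)^{1/4}$. For $B$ proportional to $T$, this is $\tilde\Theta(T^{3/4})$.

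## 1. Introduction

A hotel with idle suites can sell them to guests who booked cheaper rooms. Jaillet et al. (2024) model this as a sequential problem in which the supplier accepts or rejects each request and prices an upgrade to the next resource. They split a ladder of $n$ resources into $n-1$ two-resource problems and state a regret bound of $O(n\log T)$. They also ask whether upgrading can be done *blind*, without knowing how requesters respond to fees.

Two rules of their model tie fees to inventory. First, offers are mandatory and fees are capped. If some requesters accept the cap, a resource leaks to the class below for as long as it is in stock and that class is served. Second, once a resource is sold out, its own requesters can only be upgraded for free. Selling out therefore stops a leak, but it also permanently removes the ability to charge a fee. This paper determines what that tradeoff costs.

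### 1.1. Our Contributions and Techniques

**Theorem 1 (Informal).** *Suppose offers are mandatory, $n$ is fixed, prices are bounded, and arrival rates are bounded away from zero. Let $B$ be the smallest inventory.*

*(a) With known acceptance functions and $B=\Theta(T)$, regret $O(\sqrt{T\log T})$ against hindsight is achievable. Every mechanism has regret $\Omega(\sqrt T)$ on an open set of three-type instances.*

*(b) A blind mechanism achieves regret $O(T(\log B/B)^{1/4})$. For $n\ge4$ and $B$ between a constant and $T/(20n)$, every blind mechanism loses $\Omega(TB^{-1/4})$ on some instance, even against the best online mechanism that knows the acceptance functions.*

**Known Acceptance Functions.** In our three-type instances, the leak forces the middle resource to be sold out early. Paid upgrades to the top resource end at that moment, while a constant fraction of top demand is still to come. This creates a newsvendor loss, which we bound below with an explicit constant. No special choice of inventories is needed, and the instances include linear demand as well as the curves that Jaillet et al. fit to hotel data. Hence no mechanism has an $O(n\log T)$ guarantee against hindsight.

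**Blind Upgrading.** With four types, the planning problem is not convex. It can be optimal either to sell a small inventory at once or to hold it all season in order to charge fees, while every compromise is worse. Each declined offer uses up one of these $B$ units. Detecting a fee that is better by $\delta$ takes about $\delta^{-3}$ declines, hence about $T\delta^{-3}/B$ periods of holding. Balancing this cost against $\delta T$ gives $\delta=B^{-1/4}$. An explore-then-commit mechanism matches the bound.

**Scope.** The lower bounds in Theorem 1 require that offers cannot be withheld and that the maximal fee is accepted with positive probability. The first condition is the rule specified in Section 2 of Jaillet et al., and the second holds for both of their fitted curves. We also prove a blind lower bound of $\Omega(TB^{-1/3})$ for two types, which holds even if offers can be withheld.

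### 1.2. Related Work

**Revenue Management with Known Demand.** Gallego and van Ryzin (1994, 1997) assume a null price that shuts off demand, which a capped fee need not provide. Re-solving gives logarithmic regret in regular pricing problems (Jasin 2014), and constant regret is achievable for admission control with finitely many types (Vera and Banerjee 2021).

Larger lower bounds for stationary arrivals arise at critical capacities, from thin or gapped reward distributions (Besbes et al. 2024, Zhang 2026a) or from random consumption (Zhang 2026b). Arlotto et al. (2026) prove an $\Omega(\sqrt T)$ bound when request types disappear before the deadline. Our first bound rests on the classical newsvendor effect (Littlewood 1972), but arrivals are stationary and the supplier closes the sales channel itself.

**Pricing with Unknown Demand.** Besbes and Zeevi (2009) obtain $\tilde O(T^{3/4})$ by exploring first. Adaptive methods improve this to $\tilde O(\sqrt T)$ for regular demand (Wang et al. 2014), and to $\tilde O(B^{2/3})$ for arbitrary demand and supply $B$ (Babaioff et al. 2015, Badanidiyuru et al. 2018). In upgrading, by contrast, exploring first is minimax optimal up to a logarithm, and regret grows as $B$ shrinks.

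We use the hidden-bump construction of Kleinberg and Leighton (2003). The closest lower bounds are the $\Omega(T^{3/4})$ results of Chen (2021) and Jia et al. (2021), where prices must move monotonically. Here fees may move freely, and the irreversibility comes from inventory.

**Upgrading Models.** Shumsky and Zhang (2009) study free upgrades, and Gallego and Stefanescu (2009) study paid ones. Describing a selling season by its sequence of in-stock sets is familiar from stock-out substitution (Honhon et al. 2010).

## 2. Model

The supplier holds $c_i$ units of resource $i\in[n]$, with prices $0<r_1<\dots<r_n$ and gaps $\Delta_i=r_{i+1}-r_i$. In each of $T$ periods, independently, a type $i$ request arrives with probability $\lambda_i>0$, where $\sum_i\lambda_i\le1$. Any request may be rejected. An accepted type $i$ request is served as follows.

- If $i$ and $i+1$ are both in stock, the supplier quotes a fee $u\in[0,\Delta_i]$. With probability $f_i(u)$ the requester takes $i+1$ and pays $r_i+u$. Otherwise she takes $i$ and pays $r_i$.
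- If only $i$ is in stock, or $i=n$, she takes $i$ and pays $r_i$.
- If only $i+1$ is in stock, she takes it and pays $r_i$.

A request that has no available resource must be rejected.

Let $W^\pi$ be the expected revenue of mechanism $\pi$. Let $W^{\rm on}$ be its supremum over online mechanisms that know all parameters. Let $W^{\rm hind}\ge W^{\rm on}$ be the supremum for a supplier who obeys the same rules and also knows the arrival sequence, but not the responses to offers. The *regret* of $\pi$ is $W^{\rm hind}-W^\pi$. A *blind* mechanism knows everything except the functions $f_i$.

Jaillet et al. write the online optimum as a stochastic program, but measure regret against a stronger program that knows the arrival totals. Our known-demand lower bound applies to any benchmark at least as large as the revenue of a supplier who knows those totals. Our blind lower bounds hold against $W^{\rm on}$.

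### 2.1. Model Assumptions and Notations

Each $f_i$ is continuous and strictly decreasing, with $f_i(0)=1$ and inverse $p_i$. Put $\varepsilon_i=f_i(\Delta_i)$. The function $R_i(v)=vp_i(v)$ is quasi-concave on $[\varepsilon_i,1]$.

We may assume $c_i\le T$, since $T$ units cannot run out before the end. Write

$$B=\min_i c_i\ge2,\qquad \eta_0=8(n+1)\sqrt{\log B/B}.$$

Outside Section 3.3 and the proof of Lemma 4, hidden constants depend only on $n$, an upper bound on $r_n$, and a lower bound on $\min_i\lambda_i$. Regret never exceeds $r_nT$, so in upper bounds we may assume that $B$ exceeds any such constant.

We use Bernstein's maximal inequality. For independent centered variables bounded by $1$ with total variance at most $V$, some partial sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2x/3))$.

## 3. Known Acceptance Functions

### 3.1. Benchmark Revenue Upper Bound

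A *plan* $P$ consists of:

- in-stock sets $[n]=S_0\supset S_1\supset\dots\supset S_q$, each obtained by deleting one resource;
- phase lengths $t_0,\dots,t_q\ge0$ with sum at most $T$;
- for each phase $k$ and each type, a finite lottery over the actions allowed when the in-stock set is $S_k$.

Its revenue $V(P)$ is the sum over phases of $t_k$ times the expected payment per period. Its consumption $C_i(P)$ of resource $i$ is defined likewise. The plan is *$\eta$-feasible* if

$$C_i(P)\le(1+\eta)c_i\ \text{ for all } i,\qquad C_i(P)\ge c_i-\eta T\ \text{ for all } i\notin S_q .$$

The second condition says that a resource can be deleted only by nearly selling it out.

**Lemma 1.** *Some $\eta_0$-feasible plan has $V(P)\ge W^{\rm hind}-O(\eta_0T)$.*

The proofs of Lemmas 1, 2 and 4 are in the Appendix.

### 3.2. Algorithm Description and Regret Analysis

**Theorem 2.** *With known acceptance functions, regret $O(T\sqrt{\log B/B})$ is achievable.*

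The mechanism shortens each phase slightly and then deliberately sells out the resource that is due to be deleted.

> **Algorithm 1: $\mathsf{Run}(P,\eta)$.** For $k=0,\dots,q$:
> 1. Use the lotteries of phase $k$ for $\lfloor(1-4\eta)t_k\rfloor$ periods.
> 2. If the next resource to be deleted is $j\ge2$, *flush* it. That is, upgrade every type $j-1$ request for free and reject all others until $j$ is sold out.
>
> Resource 1 is never flushed. After its deletion, free upgrades of type 1 are carried out by quoting the fee $0$. If a resource runs out ahead of plan, reject all later requests.

**Lemma 2.** *If $\eta_0\le\eta\le1/4$ and $P$ is $\eta$-feasible, then $\mathsf{Run}(P,\eta)$ earns at least $V(P)-O(\eta T)$ in expectation. This remains true after an initial stage that has expected length $O(\eta T)$ and uses at most $\eta c_i$ units of each resource $i$.*

Theorem 2 follows by running the plan of Lemma 1 with $\eta=\eta_0$.

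### 3.3. Lower Bound for Three Types of Resources

Let $n=3$ and $c_i=\lfloor\gamma_iT\rfloor$, with all other parameters fixed as $T\to\infty$. Put $h=\lambda_1\varepsilon_1$. Define a sell-out time $\tau$ and an acceptance probability $\bar v$ by

$$\gamma_2=\tau\big(h+\lambda_2(1-\bar v)\big),\qquad \gamma_3=\lambda_3+\tau\lambda_2\bar v .$$

Define shadow prices

$$\mu_2=\frac{h\Delta_1+\lambda_2\big(r_2+R_2(\bar v)-\bar vR_2'(\bar v)\big)}{h+\lambda_2},\qquad \mu_3=\mu_2+R_2'(\bar v).$$

**Theorem 3.** *Suppose $R_2$ is strictly concave and twice continuously differentiable on $[\varepsilon_2,1]$, and*

$$\varepsilon_1>0,\quad \gamma_1>\lambda_1,\quad 0<\tau<1,\quad \varepsilon_2<\bar v<1,\quad \Delta_1<\mu_2<\Delta_1+\frac{r_1}{\varepsilon_1},\quad r_2<\mu_3<r_3. \tag{1}$$

*Then $W^{\rm hind}-W^{\rm on}\ge(\Gamma-o(1))\sqrt T$, where, with $\phi$ and $\Phi$ the standard normal density and distribution function,*

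$$\Gamma=(r_3-r_2)\,\phi\!\Big(\Phi^{-1}\Big(\frac{r_3-\mu_3}{r_3-r_2}\Big)\Big)\sqrt{\lambda_3(1-\lambda_3)(1-\tau)}>0 .$$

All inequalities in (1) are strict, so they survive small changes to the inventories, rates, prices and demand slopes. For example, take

$$r=(5,6,20),\quad \lambda=(0.4,0.2,0.2),\quad \gamma=(0.5,0.28,0.24),\quad f_1(u)=1-\tfrac u2,\quad f_2(u)=1-\tfrac u{16}.$$

Then $\tau=0.8$, $\bar v=1/4$, $\mu_2=4$, $\mu_3=12$ and $\Gamma\approx0.98$. Here every inventory exceeds its expected demand.

The same $r,\lambda,\tau,\bar v$ also satisfy (1) for the curves fitted by Jaillet et al., namely $f_1(u)=e^{-4.4853(u/\Delta_1)^{0.9889}}$ and $f_2(u)=e^{-2.33u/\Delta_2}$. In that case $\mu_2\approx7.4$ and $\mu_3\approx9.7$.

To prove the theorem, define the *gain* of an action as its expected payment minus the value, at prices $\mu_2,\mu_3$, of its expected use of resources 2 and 3. Put

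$$g_1=\varepsilon_1(\Delta_1-\mu_2),\qquad g_2=r_2-\mu_2+R_2(\bar v)-\bar vR_2'(\bar v).$$

By the definition of $\mu_2$, we have $\lambda_1g_1+\lambda_2g_2=0$. By (1), $-r_1<g_1<0<g_2$. Give each request the following *target*.

| | type 1 | type 2 | type 3 |
|---|---|---|---|
| resource 2 in stock | $r_1+g_1$ | $g_2$ | $r_3-\mu_3$ |
| resource 2 sold out | $r_1$ | $0$ | $r_3-\mu_3$ |

The *loss* of an action is the target minus the gain. Every loss is nonnegative:

- **Type 1.** While resource 2 is in stock, fee $u$ gains $r_1+f_1(u)(u-\mu_2)\le r_1+g_1$, with equality at $u=\Delta_1$. Afterwards the gain is at most $r_1$.
- **Type 2.** An offer accepted with probability $v$ loses $R_2(\bar v)+R_2'(\bar v)(v-\bar v)-R_2(v)\ge0$. Service without an offer loses $R_2(\bar v)-\bar vR_2'(\bar v)=-\bar v^2p_2'(\bar v)\ge0$. After resource 2 is sold out, a free upgrade loses $\mu_3-r_2$.
- **Type 3.** Acceptance loses nothing.
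- **Rejections.** A rejection loses the target.

Let $L$ be the total loss plus the value, at prices $\mu_2,\mu_3$, of the unsold units of resources 2 and 3. Let $\sigma$ be the last period that starts with resource 2 in stock. Set $\xi_t=g_i$ if a request of type $i\in\{1,2\}$ arrives in period $t$, and $\xi_t=0$ otherwise. Every policy, online or hindsight, satisfies

$$W^\pi=F+\mathbb E\sum_{t\le\sigma}\xi_t-\mathbb E L,\qquad F=\mu_2c_2+\mu_3c_3+T\big(\lambda_1r_1+\lambda_3(r_3-\mu_3)\big). \tag{2}$$

**Lemma 3.** $W^{\rm on}\le F-(\Gamma-o(1))\sqrt T$.

*Proof.* The $\xi_t$ are i.i.d. with mean zero. For an online mechanism, the event $\{t\le\sigma\}$ is determined before period $t$, so the middle term of (2) vanishes. We may assume $\mathbb EL\le\Gamma\sqrt T$, as otherwise we are done.

Fix $\tau'\in(\tau,1)$ and put $t'=\lfloor\tau'T\rfloor$. Choose $\zeta>0$ with $\tau'(h+\lambda_2(1-\bar v-\zeta))>\gamma_2$ and $\bar v+\zeta<1$. There is $\kappa>0$ such that, while resource 2 is in stock:

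- each type 1 request either loses at least $\kappa$ or uses resource 2 with probability at least $\varepsilon_1$;
- each type 2 request either loses at least $\kappa$ or uses resource 2 with probability at least $1-\bar v-\zeta$.

Let $N_i$ count type $i$ arrivals through period $t'$. Let $D$ be the use of resource 2 through $t'$, minus the sum of its conditional probabilities of use. On $\{\sigma>t'\}$,

$$c_2\ge\varepsilon_1N_1+(1-\bar v-\zeta)N_2-L/\kappa-|D|.$$

The mean of $\varepsilon_1N_1+(1-\bar v-\zeta)N_2$ exceeds $c_2$ by $\Omega(T)$. Its absolute deviation from that mean has expectation $O(\sqrt T)$, as do $L$ and $|D|$. Markov's inequality gives $\Pr(\sigma>t')=O(T^{-1/2})$.

Now suppose $\sigma\le t'$. Let $x$ be the stock of resource 3 after period $t'$, and let $Z$ count later type 3 requests. At least $(Z-x)^+$ of these are rejected. At least $(x-Z)^+$ units are unsold or given as free upgrades. Thus

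$$L\ge(r_3-\mu_3)(Z-x)^++(\mu_3-r_2)(x-Z)^+ .$$

The variable $Z\sim{\rm Bin}(T-t',\lambda_3)$ is independent of the history through $t'$. After standardization it converges to a normal variable in Wasserstein-1 distance. Therefore, uniformly in $x$, the right side has expectation at least the optimal normal newsvendor cost minus $o(\sqrt T)$. That cost is $\Gamma\sqrt{(T-t')/(1-\tau)}$. Letting $\tau'\downarrow\tau$ finishes the proof. ∎

**Lemma 4.** *A supplier who is told only the total number of type 3 requests can earn $F-O(T^{3/8}\log T)$.*

Lemmas 3 and 4 prove Theorem 3.

## 4. Unknown Acceptance Functions

### 4.1. Algorithm Description and Regret Analysis

**Theorem 4.** *Algorithm 2 is blind and has regret $O(T(\log B/B)^{1/4})$.*

A fixed number of trials per fee could exhaust a small inventory. The algorithm therefore charges each trial for the share of time and inventory that it uses.

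> **Algorithm 2: $\mathsf{BlindUp}$.** Set $\eta=(14\log B/B)^{1/4}$, $G=\lceil1/\eta\rceil$ and $u_{ij}=j\Delta_i/G$.
> 1. For each $i<n$ and $0\le j\le G$, quote $u_{ij}$ to type $i$ requests and reject all others. Stop when the *load*
> $$\frac{\#\text{offers}}{T}+\frac{\#\text{declines}}{c_i}+\frac{\#\text{acceptances}}{c_{i+1}}$$
> reaches $\eta^2$. Let $\hat f_{ij}$ be the fraction accepted.
> 2. Among plans with grid fees that are $29\eta$-feasible under $\hat f$, choose $\hat P$ with the largest estimated revenue.
> 3. Execute $\mathsf{Run}(\hat P,57\eta)$.

Step 2 solves one linear program for each chain of in-stock sets. Taking $B$ large, we have $\eta_0\le\eta\le1/228$ and $\eta^2B\ge1$. Write

$$f_{ij}=f_i(u_{ij}),\qquad b_i=\min\{c_i,c_{i+1}\},\qquad \ell_{ij}=\frac1T+\frac{1-f_{ij}}{c_i}+\frac{f_{ij}}{c_{i+1}}.$$

**Lemma 5.** *With probability $1-O(1/B)$, we have $|\hat f_{ij}-f_{ij}|\le2\eta b_i\ell_{ij}$ for all $i,j$.*

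*Proof.* Fix a test and drop its indices. Let $A_k$ count acceptances among the first $k$ offers, and put $k^*=\lceil2\eta^2/\ell\rceil$. Since $f(1-f)\le b\ell$, the variance of $A_{k^*}$ is at most $3\eta^2b$. By Bernstein's inequality,

$$\max_{k\le k^*}|A_k-fk|\le\eta^3b$$

except with probability $2e^{-\eta^4b/7}\le2/B^2$.

On this event, the load after $k\le k^*$ offers is within $\eta^3$ of $k\ell$. The test therefore stops at some $k\le k^*$ with $k\ell\ge\eta^2/2$. Hence $|\hat f-f|\le\eta^3b/k\le2\eta b\ell$. A union bound over the $O(1/\eta)$ tests completes the proof. ∎

*Proof of Theorem 4.* Each test makes at most $2\eta^2T$ offers and uses at most $2\eta^2c_i$ units of a resource $i$. At most $2(G+1)$ tests involve a given resource. So Step 1 uses at most $5\eta c_i$ units and has expected length $O(\eta T)$. Failure of Lemma 5 costs $O(T/B)$, so assume that its conclusion holds.

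Consider a grid plan that makes $z_{ij}$ offers at fee $u_{ij}$ in expectation. Put $\rho=\max_iC_i/c_i$. Then $\sum_jz_{ij}\ell_{ij}\le1+2\rho$ for each $i$. Denoting estimates by hats, we get

$$|\hat C_i-C_i|\le4\eta(1+2\rho)c_i,\qquad |\hat V-V|\le2nr_n\eta(1+2\rho)T. \tag{3}$$

Take the plan of Lemma 1 and replace each fee by the lottery over its two neighboring grid fees that has the same acceptance probability. Consumption is unchanged, and revenue falls by at most $r_nT/G$. The resulting plan $P^*$ is $\eta$-feasible. By (3), it is a candidate in Step 2.

For $\hat P$, (3) gives $\rho\le2+4\eta(1+2\rho)$, so $\rho\le3$. Hence $\hat P$ is $57\eta$-feasible under the true $f$, and

$$V(\hat P)\ge V(P^*)-O(\eta T)\ge W^{\rm hind}-O(\eta T).$$

Lemma 2 finishes the proof. ∎

### 4.2. Lower Bound for Four or More Types of Resources

**Theorem 5.** *For each $n\ge4$ there is $B_0$ such that the following holds whenever $B_0\le B\le T/(20n)$. For every blind mechanism $\pi$, there is an instance with smallest inventory $B$, rates $\lambda_i=1/n$ and prices at most $n+18$ on which*

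$$W^{\rm on}-W^\pi\ge\frac{T}{500\,n\,B^{1/4}}.$$

*Only $f_3$ needs to be unknown.*

**The Instances.** Put

$$\lambda=\frac1n,\quad m=\lambda T,\quad \beta=\frac{B}{2m}\le\frac1{40},\quad \delta=\frac{B^{-1/4}}9,\quad \mu=\frac{20}{1+6\beta}\in[17,20].$$

Let $(r_1,r_2,r_3)=(15,16,17)$ and $\Delta_3=4/(1-3\beta)$. For $i\ne3$, let $\Delta_i=1$ and $f_i(u)=1-u/2$. The inventories are

$$c_3=B,\qquad c_2=\Big\lceil\frac{3m-\mu B+\delta m/5}{10}\Big\rceil\in\Big[\frac m5,\frac m3\Big],\qquad c_i=T\ \text{ for } i\notin\{2,3\}.$$

We describe $f_3$ by the expected fee revenue $\psi(x)$ of the offer that is declined with probability $\beta x$, for $x\in[0,3]$. Thus

$$f_3\Big(\frac{\psi(x)}{1-\beta x}\Big)=1-\beta x .$$

Instance $0$ has $\psi_0(x)=\min\{2x,1+x\}$. Choose $K=\lfloor1/(4\delta)\rfloor\ge1/(5\delta)$ disjoint open intervals $I_1,\dots,I_K\subset[1,2]$ of length $4\delta$. Instance $k\ge1$ has $\psi_k$ equal to $\psi_0$ plus a tent on $I_k$ with height $\delta$ and slopes $\pm1/2$.

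Each $\psi_k$ has slope at least $1/2$, with $\psi_k(0)=0$ and $\psi_k(3)=4$. So $f_3$ is continuous and strictly decreasing on $[0,\Delta_3]$. Also $R_3$ is strictly monotone, hence quasi-concave.

Instances $0$ and $k$ agree except on the interval $J_k$ of fees corresponding to $I_k$. On $J_k$, both decline probabilities lie in $\beta I_k$. The bound ${\rm KL}(p\|p')\le(p-p')^2/(p'(1-p'))$ for Bernoulli laws gives

$$\text{divergence per offer in } J_k\ \le\ 17\beta\delta^2. \tag{4}$$

We measure revenue net of a baseline for each arriving request. The baseline is $r_1$ for type 1, zero for type 2, $r_3$ for type 3, and the largest possible expected payment for higher types. This shifts all expected revenues by the same amount. Define

$$V_{\rm sell}=11c_2+\mu B,\qquad V_{\rm hold}=c_2+3m .$$

The choice of $c_2$ gives

$$\delta m/5\le V_{\rm sell}-V_{\rm hold}\le\delta m/5+10. \tag{5}$$

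We first bound what any mechanism can earn. We may assume that it draws its randomness at the start and, before each period, fixes its action for each type.

Let $X$ be the sum over periods of the conditional expected net revenue, so that $\mathbb EX=W^\pi$. Let $s=\lceil\delta T\rceil$, which is less than $c_2$ for large $B_0$. Let $N$ count the periods $t\le s$ in which resource 3 is in stock and a type 2 request would be rejected.

**Lemma 6.** *In instance $k$, put $\delta_k=\delta\cdot\mathbf 1\{k\ge1\}$. There is a random variable $M\ge0$ with $\mathbb EM=O(T/\sqrt B)$ such that every sample path satisfies at least one of*

$$X\le V_{\rm sell}-\lambda N+M, \tag{6}$$

$$X\le V_{\rm hold}+\delta_km-4\lambda(s-N)+M. \tag{7}$$

*Proof.* For $i=2,3$, let $Z_i\le c_i$ be the total use of resource $i$, and let $A_i$ be the sum of its conditional probabilities of use. The martingale $Z_i-A_i$ has variance at most $\mathbb EA_i\le c_i$. So

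$$M=11|A_2-Z_2|+\beta^{-1}|A_3-Z_3|$$

has expectation $O(T/\sqrt B)$.

Given prices for resources 2 and 3, define the gain of an action as its expected net revenue minus the value of its expected use of these resources. If the prices are at most $11$ and $1/\beta$, then $X$ is at most the sum of the conditional expected gains, plus the value of $(c_2,c_3)$, plus $M$.

Types above 3 gain at most zero. So do types 1, 2 and 3 whenever they cannot use resource 2 or 3. A period is in one of four states, according to which of these two resources are in stock. No path visits both "only 2" and "only 3".

*Case 1: the path never visits "only 3".* Use prices $(11,\mu)$.

- While resource 2 is in stock, type 1 gains $f_1(u)(u-11)\le-5$ if accepted and $-15$ if rejected.
- With both in stock, accepting type 2 gains $5+f_2(u)(u+11-\mu)\le11-\mu/2$. Rejecting gains $0$, which is at least $1$ below this bound. With only resource 2, type 2 gains at most $5$.
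- While resource 3 is in stock, type 3 gains at most $\max_x(\psi_k(x)-\beta\mu x)=4-3\beta\mu$, because $\beta\mu\le1/2$.

With both in stock, these bounds sum to $10-\mu(1+6\beta)/2=0$. They also sum to zero in the other two permitted states. Each period counted by $N$ has both resources in stock, so it gains at most $-\lambda$. This gives (6).

*Case 2: the path never visits "only 2".* Use prices $(1,1/\beta)$.

- Type 1 gains at most $0$.
- With both in stock, accepting type 2 gains $15+f_2(u)(u+1-1/\beta)\le-4$. With only resource 3, accepting gains $16-1/\beta<0$. Rejecting gains $0$.
- Type 3 gains at most $\max_x(\psi_k(x)-x)=1+\delta_k$.

So each period gains at most $\lambda(1+\delta_k)$. Resource 2 is in stock during the first $s$ periods, and hence on this path so is resource 3. In $s-N$ of these periods type 2 would be accepted, which lowers the bound by $4\lambda$. Since $c_2+B/\beta+m=V_{\rm hold}$, we get (7). ∎

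**Lemma 7.** *In instance $0$, $W^{\rm on}\ge V_{\rm sell}-O(\eta_0T)$. In instance $k\ge1$, $W^{\rm on}\ge V_{\rm hold}+\delta m/2-O(\eta_0T)$.*

*Proof.* By Lemma 2, it suffices to give $0$-feasible plans with these revenues. Both plans fill the horizon and earn the baseline from types above 3.

The *sell* plan accepts every request it can and always quotes the maximal fee. Resource 3 sells out after $B/(\lambda(1/2+3\beta))\le T/10$ periods. By then at most $2B<c_2$ units of resource 2 have been used. Resource 2 sells out within another $2c_2/(3\lambda)\le2T/9$ periods. All the gain bounds in Case 1 are attained, so the plan earns $V_{\rm sell}$.

The *hold* plan rejects type 2 and accepts type 1, quoting the fee $1$ while resource 2 lasts. This sells out resource 2 in $2c_2/\lambda\le2T/3$ periods and earns $c_2$. Throughout the horizon, type 3 is offered a lottery between the peak of the tent and $x=3$, with mean $x=2$. This uses $2\beta m=B$ units. The peak lies in $[1,2]$, so it has weight at least $1/2$. Type 3 therefore yields at least $m(3+\delta/2)$. ∎

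*Proof of Theorem 5.* In instance $0$, the expected number of type 3 offers in the first $s$ periods is at most $\lambda s\le2\delta m$. So some $J_k$ receives at most $10\delta^2m$ of them in expectation.

By (4) and the chain rule, the divergence between the laws of the first $s$ periods in instances $0$ and $k$ is at most

$$170\beta\delta^4m=85B\delta^4<1/50.$$

By Pinsker's inequality, the probabilities of $E=\{N\ge s/2\}$ in the two instances differ by at most $1/10$.

*Suppose $\Pr_0(E)\ge1/10$.* In instance $0$, Lemma 6 and (5) give

$$V_{\rm sell}-X+M\ge\min\{\lambda N,\delta m/5\}.$$

The right side is nonnegative, and it equals $\delta m/5$ on $E$. By Lemma 7, $W^{\rm on}-W^\pi\ge\delta m/50-O(\eta_0T)$.

*Otherwise $\Pr_k(E)\le1/5$.* For large $B_0$ we have $\delta m\ge100$. In instance $k$, Lemma 6 and (5) give

$$V_{\rm hold}+\delta m/2-X+M\ge\min\{\delta m/5,\ 4\lambda(s-N)-\delta m/2\}.$$

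The right side is at least $-\delta m/2$ on $E$, and it equals $\delta m/5$ off $E$. By Lemma 7,

$$W^{\rm on}-W^\pi\ge\Big(\frac4{25}-\frac1{10}\Big)\delta m-O(\eta_0T)\ge\frac{\delta m}{50}-O(\eta_0T).$$

Finally, $\delta m/50=TB^{-1/4}/(450n)$, which dominates the error term when $B_0$ is large. ∎

### 4.3. Lower Bound for Two Types of Resources

A small inventory makes learning expensive even without the leak.

**Proposition 1.** *Let $n=2$ and let $B$ lie between a sufficiently large constant and $T/40$. Every blind mechanism has $W^{\rm on}-W^\pi=\Omega(TB^{-1/3})$ on some instance with smallest inventory $B$ and bounded prices. This holds even if offers may be withheld.*

*Proof.* Take $\lambda_1=\lambda_2=1/2$, $m=T/2$, $c_1=B$, $c_2=T$ and $r_1=1$. Let $f_1$ range over the curves built from $\psi_0,\dots,\psi_K$ above, with $\beta=B/(2m)$ and now $\delta=B^{-1/3}/16$. Measure revenue net of list prices, and let $N_k$ count offers in $J_k$.

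Price resource 1 at $1/\beta$. In instance $k$, a type 1 request gains at most $1$, plus $\delta$ if its fee lies in $J_k$. Withholding an offer gains $-1/\beta$. Hence $W^\pi\le3m+\delta\,\mathbb E_kN_k$. The lottery in the hold plan gives $W^{\rm on}\ge3m+\delta m/2-O(\eta_0T)$.

Choose $k$ with $\mathbb E_0N_k\le5\delta m$. By (4), the total divergence is at most $43B\delta^3<0.011$. Pinsker's inequality gives $\mathbb E_kN_k\le5\delta m+0.075T\le m/4$ for large $B$. Thus $W^{\rm on}-W^\pi\ge\delta m/4-O(\eta_0T)$. ∎

## 5. Conclusion

With mandatory offers and inventories proportional to $T$, the optimal worst-case regret is $\tilde\Theta(\sqrt T)$ for three types and known demand. It is $\tilde\Theta(T^{3/4})$ for four or more types and unknown acceptance functions. Both lower bounds arise because one stock-out affects two adjacent upgrade offers, an interaction that a decomposition into pairs omits.

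We leave open the logarithmic factors and the exact blind rate for two and three types. It would also be useful to know how many withheld offers suffice to restore the rates of ordinary pricing.

## References

- Arlotto, Liang, Liu, Wei (2026). Online selection with disappearing types: Protection levels and constant optimality gaps. arXiv:2611.41294.
- Babaioff, Dughmi, Kleinberg, Slivkins (2015). Dynamic pricing with limited supply. *ACM TEAC*.
- Badanidiyuru, Kleinberg, Slivkins (2018). Bandits with knapsacks. *J. ACM*.
- Besbes, Kanoria, Kumar (2024). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. *Oper. Res.*
- Besbes, Zeevi (2009). Dynamic pricing without knowing the demand function. *Oper. Res.*
- Chen (2021). Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790.
- Gallego, Stefanescu (2009). Upgrades, upsells and pricing in revenue management. Working paper.
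- Gallego, van Ryzin (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.*
- Gallego, van Ryzin (1997). A multiproduct dynamic pricing problem and its applications to network yield management. *Oper. Res.*
- Honhon, Gaur, Seshadri (2010). Assortment planning and inventory decisions under stockout-based substitution. *Oper. Res.*
- Jaillet, Podimata, Vakhutinsky, Zhou (2024). When should you offer an upgrade: Online upgrading mechanisms for resource allocation. arXiv:2402.08804.
- Jasin (2014). Reoptimization and self-adjusting price control for network revenue management. *Oper. Res.*
- Jia, Li, Ravi (2021). Markdown pricing under unknown demand. Working paper.
- Kleinberg, Leighton (2003). The value of knowing a demand curve. *FOCS*.
- Littlewood (1972). Forecasting and control of passenger bookings. *AGIFORS*.
- Shumsky, Zhang (2009). Dynamic capacity management with substitution. *Oper. Res.*
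- Vera, Banerjee (2021). The Bayesian prophet. *Management Sci.*
- Wang, Deng, Ye (2014). Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. *Oper. Res.*
- Zhang (2026a). Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.
- Zhang (2026b). Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.

## Appendix: Supplementary Materials for Section 3

*Proof of Lemma 1.* Fix a hindsight policy within $1$ of optimal. For each request, record the expected payment and expected consumption of the chosen action. Let $\bar W$ and $A_i$ be the recorded totals, and let $Z_i\le c_i$ be the realized consumption. Then $\mathbb E\bar W\ge W^{\rm hind}-1$. With probability $1-O(1/B)$, the following three statements hold for all $i$.

1. $A_i\le(1+\eta_0)c_i$. Indeed, given the arrival sequence, a one-step calculation shows $\mathbb E\exp((1-e^{-\theta})A_i-\theta Z_i)\le1$. Taking $e^\theta=1+\eta_0$ bounds the failure probability by $e^{-\eta_0^2c_i/4}$.
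2. $A_i\ge Z_i-\eta_0T/2$, by the Azuma–Hoeffding inequality.
3. For all $t$, the number of type $i$ arrivals through period $t$ is within $D=\sqrt{T\log B}$ of $\lambda_it$, by Hoeffding's maximal inequality.

Since $\bar W\le r_nT$, some path satisfying these statements has $\bar W\ge W^{\rm hind}-O(T/B)$.

Split this path into phases according to its in-stock set. Suppose phase $k$ has length $t_k$ and contains $N_{ik}$ type $i$ requests. Give each of their $N_{ik}$ actions probability $1/\max\{N_{ik},\lambda_it_k\}$, and put the remaining probability on rejection.

The planned contributions of this type and phase are at most the recorded ones. They fall short by at most $(N_{ik}-\lambda_it_k)^+\le2D$ units of consumption, and by at most $2r_nD$ in revenue.

There are at most $n+1$ phases, two types use each resource, and $4(n+1)D\le\eta_0T/2$. Hence

$$A_i-\eta_0T/2\le C_i(P)\le A_i,\qquad V(P)\ge\bar W-O(\eta_0T).$$

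Every deleted resource has $Z_i=c_i$, so $P$ is $\eta_0$-feasible. ∎

*Proof of Lemma 2.* Ignore the deadline for now. Draw the outcomes of all shortened phases in advance, as though their in-stock sets were as planned. Their expected revenue is $V(P)-O(\eta T)$.

Their use $Y_i$ of resource $i$ is a sum of independent indicators with mean at most $(1-4\eta)(1+\eta)c_i\le(1-3\eta)c_i$. Bernstein's inequality gives

$$\Pr\big(Y_i\ge(1-\eta)c_i\big)\le2e^{-\eta^2c_i}=O(1/B).$$

A flush uses only the resource being flushed. So, outside an event of probability $O(1/B)$, no resource runs out ahead of plan and the drawn outcomes are the actual ones. The exceptional event costs $O(T/B)$.

A deleted resource $j$ has $\mathbb EY_j\ge c_j-5\eta T-(n+1)$ and ${\rm Var}(Y_j)\le T$. Therefore $\mathbb E(c_j-Y_j)^+=O(\eta T)$. Each remaining unit takes $1/\lambda_{j-1}$ periods to flush in expectation.

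The initial stage and all flushes thus take $O(\eta T)$ periods in expectation. Restoring the deadline removes at most that many periods from the phases, each worth at most $r_n$. ∎

*Proof of Lemma 4.* Let $\Lambda_3$ be the number of type 3 requests, and treat $c_3-\Lambda_3$ as a budget for upgrades to resource 3. The policy accepts all type 3 requests. It also accepts all type 1 requests, quoting $\Delta_1$ while resource 2 lasts. It handles type 2 in three stages.

1. Through period $t_1=\lfloor\tau T-T^{3/4}\rfloor$, accept and quote $p_2(\bar v)$.
2. Let $x$ be the remaining stock of resource 2 and $y$ the remaining budget. Put $\ell=(x+y)/(h+\lambda_2)$ and $v'=y/(\lambda_2\ell)$. Accept and quote $p_2(v')$ until the stock or the budget is exhausted.
3. Reject all later type 2 requests.

If an instruction is infeasible, reject everything from then on.

Apply Hoeffding's inequality to the arrival counts. Conditionally on the whole arrival sequence, apply the Azuma–Hoeffding inequality to the responses. With probability $1-O(1/T)$, on every interval of length $k$, each arrival count and each response martingale deviates by $O(\sqrt k\log T)$. The complementary event contributes $O(1)$ to (2), so assume that these bounds hold. In particular, resource 1 never runs out.

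Stage 1 is completed, and it leaves

$$x=\big(h+\lambda_2(1-\bar v)\big)T^{3/4}+O(\sqrt T\log T),\qquad y=\lambda_2\bar vT^{3/4}+O(\sqrt T\log T).$$

Thus $\ell=(1+o(1))T^{3/4}$ and $v'=\bar v+O(T^{-1/4}\log T)$, which is an admissible acceptance probability.

Put $\omega=T^{3/8}\log T$. After $k\le2\ell$ periods of Stage 2, the stock is $(1-k/\ell)x+O(\omega)$ and the budget is $(1-k/\ell)y+O(\omega)$. One of them is therefore exhausted at $k=\ell+O(\omega)$, when the other is $O(\omega)$. Since $h>0$, type 1 upgrades finish resource 2 within $O(\omega)$ further periods.

Only three terms contribute to $L$:

- Stage 2 offers lose $O(\ell(v'-\bar v)^2)=O(T^{1/4}\log^2T)$.
- Type 2 rejections while resource 2 is in stock lose $O(\omega)$.
- Unsold units of resource 3 cost $O(\omega)$.

Finally, $|\sigma-\tau T|=O(T^{3/4})$. So $\sum_{t\le\sigma}\xi_t$ is within $O(\omega)$ of $\sum_{t\le\tau T}\xi_t$, which has mean zero. Equation (2) gives expected revenue $F-O(\omega)$. ∎
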